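# Sharp Convergence Exponents for the Adam Family on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu, Yin, Jin and Yang showed that, with large momentum, every Adam-style method whose scaling factor stays in an interval $[c_l,c_u]$ finds stationary points at the rate of SGD. Their analysis treats Adam and AMSGrad alike, and the ratio $\kappa=c_u/c_l$ affects only the constant. We show that neither feature extends to the objective gap, even for convex quadratics. Apart from a noise term, the worst-case gap after $T$ steps of size $\eta$ decays as a power $(\eta T)^{-b}$. For general scalings $b=\Theta(\kappa^{-1/2})$. For non-increasing scalings the exponent is much larger:

$$b=\frac{4\pi^2+o(1)}{\ln^2\kappa}\qquad(\kappa\to\infty).$$

Adam itself attains the first lower bound and AMSGrad the second, for any fixed second-moment parameter. On a class of problems that SGD solves in $O(\epsilon^{-5})$ iterations, AMSGrad therefore needs $\epsilon^{-\Theta(\ln^2\kappa)}$ iterations and Adam needs $\epsilon^{-\Theta(\sqrt\kappa)}$.

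## 1 Introduction

Adam [3], AMSGrad [4] and AdaBound [5] differ in how they turn past stochastic gradients into a coordinatewise step size. Guo et al. [1] study them together through the update

$$
\text{Adam-style:}\quad
\begin{cases}
v_{t+1}=(1-\beta)v_t+\beta\,\mathcal O_F(x_t),\\
x_{t+1}=x_t-\eta S_tv_{t+1},
\end{cases}
\tag{1}
$$

where $\mathcal O_F$ is an unbiased gradient oracle and $v_0=v_1=\mathcal O_F(x_0)$. The diagonal matrix $S_t$ may depend on all oracle outputs so far. Assuming only that its entries lie in $[c_l,c_u]$, they obtain an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations. They also point to faster convergence under the Polyak–Łojasiewicz (PL) condition, which is proved in [2].

We ask how far an analysis based on $[c_l,c_u]$ alone can go, and use least squares as the test case. Here the PL constant is the smallest positive eigenvalue of the Hessian, which may be arbitrarily small. Gradient descent nevertheless has gap $O(1/(\eta T))$, with a constant that depends only on the initial distance to a minimizer. We determine what replaces this bound for (1).

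Standard convex analyses avoid the question by assuming a bounded domain [4, 5] or bounded iterates [6]. Traoré and Pauwels [7] prove that unprojected AdaGrad converges in each finite dimension. Vernimmen and Glineur [10] allow relative errors in the gradient, but bound the gradient norm by the initial gap. Known negative results for Adam include divergence for unsuitable momentum parameters [4, 8] and a slowdown caused by growing second-moment memory [9]. Our lower bounds hold for fixed memory and arbitrarily large momentum. We know of no published determination of either exponent in Table 1.

**Table 1.** Dimension-free bounds for convex quadratics. The last column is for variance $\sigma^2=O(\epsilon^{-3})$, as in Corollary 1.

| Source | Scaling | Method | Exponent $b$ | Iterations |
|---|---|---|---|---|
| Classical | constant | SGD | $1$ | $O(\epsilon^{-5})$ |
| [1, 2] | bounded | all of (1) | not given | depend on the PL constant |
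| This work | bounded, non-increasing | AMSGrad | $(4\pi^2+o(1))/\ln^2\kappa$ | $\epsilon^{-\Theta(\ln^2\kappa)}$ |
| This work | bounded | Adam | $\Theta(\kappa^{-1/2})$ | $\epsilon^{-\Theta(\sqrt\kappa)}$ |

A changing scaling can move the error into ever flatter eigendirections while dissipating little of it. A direction with eigenvalue $\lambda$ can carry the error only while $1/(\kappa\lambda)\lesssim\eta t\lesssim1/\lambda$, an interval of length $\ln\kappa$ in logarithmic time. If the scaling never increases, the error moves slowly: its squared speed in logarithmic time is on average at most a quarter of the dissipation rate. Wirtinger's inequality then gives the exponent $4(\pi/\ln\kappa)^2$. For the lower bounds, we prescribe the inner products between gradients and iterates and construct a quadratic that has them.

Several ingredients come from elsewhere. Inequality (5) is a discrete analogue of an energy estimate for non-autonomous forms; see [11], and [12] for the failure of such regularity for general forms. The kernel in Appendix C is Bohman's [13]. Recovering a quadratic from its gradients is standard interpolation [14], and our oracle is an unbiased quantizer in the spirit of [15].

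## 2 Notations and Preliminaries

**Notations and Definitions.** We write $\|\cdot\|$ for the Euclidean or operator norm. By translation and rescaling, we take the origin as a minimizer, and take the smoothness constant, the bound on the initial distance and $c_l$ to be one. The scaling is *monotone* if $S_{t+1}\preceq S_t$ for all $t$. Put

$$\ell=\ln\kappa,\qquad\theta=\kappa^{-1/2},\qquad m=(1-\beta)/\beta,\qquad\tau_t=1+\eta t.$$

**Assumption 1.** $F(x)=\frac12\langle x,Hx\rangle$ on $\mathbb R^d$, where $0\preceq H\preceq I$ and $\|x_0\|\le1$. Given the past, $\xi_t=\mathcal O_F(x_t)-Hx_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

**Assumption 2.** $I\preceq S_t\preceq\kappa I$ with $\kappa\ge4$. The parameters satisfy $0<\beta\le1$ and $0<\eta\le\beta/(2\kappa^{3/2})$.

**Remark:** The last inequality is the condition $\eta\le\beta\sqrt{c_l}/(2L_F\sqrt{c_u^3})$ of [1, Theorem 1] in our units.

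We analyze (1) through the forced heavy-ball system

$$w_t=(1-\beta)w_{t-1}-\beta\eta S_tHz_t,\qquad z_{t+1}=z_t+w_t+r_t,\qquad w_{-1}=0.\tag{2}$$

To obtain it, set $z_0=x_0$, $\zeta_0=\xi_0$, $z_t=(1-\beta)z_{t-1}+\beta x_t$ and $\zeta_t=(1-\beta)\zeta_{t-1}+\beta\xi_t$. Then $v_{t+1}=Hz_t+\zeta_t$, and (2) holds with $r_{-1}=0$ and

$$r_t=(1-\beta)r_{t-1}-\beta\eta S_t\zeta_t,\qquad x_t=z_t+m(w_{t-1}+r_{t-1}).\tag{3}$$

In particular, solutions of (2) with $r\equiv0$ correspond to noise-free runs of (1).

For any solution of (2), let $y_t=H^{1/2}z_t$, $p_t=H^{1/2}w_t$, $A_t=\eta H^{1/2}S_tH^{1/2}$, and

$$\Phi_t=\|y_t+mp_{t-1}\|^2+3m(m+1)\|p_{t-1}\|^2,\qquad D_t=\langle y_t,A_ty_t\rangle+m\|p_{t-1}\|^2.$$

In a noise-free run, the first term of $\Phi_t$ equals $2F(x_t)$. We will often use the immediate bounds

$$\|y_t\|^2\le2\Phi_t,\qquad\|Hz_t\|^2\le D_t/\eta,\qquad m(m+1)\|p_{t-1}\|^2\le D_t/\eta.$$

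**Lemma 1 (Energy Recursions).** Under Assumptions 1 and 2, $\Phi_{t+1}\le\Phi_t+10\|r_t\|^2/\eta$. If $r\equiv0$, then

$$\Phi_t-\Phi_{t+1}\ge2(1-\theta)D_t\ge D_t.\tag{4}$$

If in addition the scaling is monotone, then

$$D_t-D_{t+1}\ge2(1-\theta)\|p_t\|^2.\tag{5}$$

**Lemma 2.** Under the same assumptions, fix any realization of $(S_t)$ and $(\xi_t)$. Let $x_t^\circ$ be the noise-free run from $x_0$ with the same $S_t$. Then

$$\|H^{1/2}(x_t-x_t^\circ)\|^2\le22\kappa^2\eta\sum_{j<t}\|\zeta_j\|^2.$$

## 3 A Separation of Adam and AMSGrad on Least Squares

Fix $G,G_0>0$ and $\beta'\in(0,1]$. Table 2 lists the second-moment rules, which we initialize at $\mathcal O_F^2(x_0)$ in analogy with $v_0$. Since a quadratic has unbounded gradients, we cap the second moment as in [5]:

$$S_t=\operatorname{diag}\left(\frac{G+G_0}{\min\{\sqrt{u_{t+1}},G\}+G_0}\right),\qquad\kappa=1+\frac G{G_0}.$$

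The cap has no effect while $\|\mathcal O_F\|_\infty\le G$, which is the hypothesis used for these methods in [1]. Our lower bounds hold with or without it.

**Table 2.** Two methods with the same $\kappa$.

| Method | Second moment | Monotone? |
|---|---|---|
| Adam | $u_{t+1}=(1-\beta')u_t+\beta'\mathcal O_F^2(x_t)$ | No |
| AMSGrad | $u'_{t+1}=(1-\beta')u'_t+\beta'\mathcal O_F^2(x_t)$, $\ u_{t+1}=\max(u_t,u'_{t+1})$ | Yes |

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\varrho\in(0,1)$. There are an absolute constant $c_0>0$ and a threshold $\kappa_0(\varrho)$ such that

$$\mathbb E F(x_t)\le2(1+\eta t)^{-b}+22\kappa^2\sigma^2\left(\frac\eta\beta+\eta\beta t\right)\qquad\text{for all }t$$

in each of the following cases:

1. $b=c_0/\sqrt\kappa$;
2. the scaling is monotone, $\kappa\ge\kappa_0(\varrho)$, and $b=(1-\varrho)4\pi^2/\ln^2\kappa$.

**Remark:** The proof does not use diagonality, so it covers symmetric matrix scalings too.

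The matching lower bounds start from a self-similar trajectory in continuous time.

**Lemma 3.** For large $\kappa$, there are $a\in(0,1/3)$, multiplication operators $S(\tau)$ on $\mathcal H=L^2(\mathbb R;\mathbb R^3)$, and curves $g(\tau)$ and $x(\tau)=-\int_0^\tau Sg$ in $\mathcal H$ with the following properties.

- (a) In each of the three components, $S(\tau)$ multiplies by a step function with at most one jump and values in $\{2,\kappa/2\}$.
- (b) The kernel $\langle g(\tau),x(\tau')\rangle$ is symmetric and positive semidefinite, and equals $2\tau^{-2a}$ when $\tau'=\tau$.
- (c) For $f\in\{g,Sg\}$ and $\tau'\ge\tau>0$,
$$\|f(\tau)\|\le C_\kappa\tau^{-1/2-a},\qquad\|f(\tau')-f(\tau)\|\le C_\kappa\tau^{-1/2-a}\sqrt{\ln(\tau'/\tau)}.$$

One can take $a=O(\kappa^{-1/2})$. Alternatively, one can take $a=(2\pi^2+o(1))/\ln^2\kappa$ with $S(\tau)$ non-increasing.

**Theorem 2.** Let $\varrho\in(0,1)$. There are an absolute constant $C_0$ and a threshold $\kappa_0(\varrho)$ such that the following holds for $\kappa\ge\kappa_0(\varrho)$. Consider either

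1. Adam, with $b=C_0/\sqrt\kappa$; or
2. AMSGrad, with $b=(1+\varrho)4\pi^2/\ln^2\kappa$.

There is $N_0=N_0(\varrho,G,G_0,\beta')$ such that, for all $\beta,\eta$ as in Assumption 2 and all $T$ with $N:=\eta T\ge N_0$, some instance of Assumption 1 with $d\le N^{3b}$ and $\sigma^2\le dG^2$ satisfies

$$\frac1T\sum_{t<T}\mathbb E F(x_t)\ge N^{-b}.$$

The same bound holds with $\sigma=0$ for a prescribed diagonal sequence $S_t$, which is monotone in case 2.

**Remark:** Thus the exponent in Theorem 1 is optimal up to an absolute factor in case 1, and has the optimal leading constant in case 2. The noise in the hard instances serves only to set the second moment.

**Corollary 1.** Let $T(\epsilon)$ be the least $T$ for which some $\beta,\eta$ as in Assumption 2 guarantee $\frac1T\sum_{t<T}\mathbb EF(x_t)\le\epsilon$ on all instances with $\sigma^2\le G^2\epsilon^{-3}$. For large $\kappa$, every limit point of $\ln T(\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$ is

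- $\Theta(\sqrt\kappa)$ for Adam;
- between $(1-o(1))\frac{\ln^2\kappa}{4\pi^2}$ and $(1+o(1))\frac{\ln^2\kappa}{2\pi^2}$ for AMSGrad.

With exact gradients and the worst monotone scaling, every limit point is $(1+o(1))\frac{\ln^2\kappa}{4\pi^2}$.

## 4 Conclusion & Discussion

On least squares, an analysis that uses only $[c_l,c_u]$ cannot give a dimension-free exponent better than order $\kappa^{-1/2}$. Monotonicity, which plays no role in [1], raises the exponent to $(4\pi^2+o(1))/\ln^2\kappa$ and no further.

These results concern large $\kappa$ and constant parameters under the step-size condition of [1]. We have not determined the constant in Adam's exponent, nor closed the factor of two in AMSGrad's noisy iteration exponent. The instances for these two methods have variance up to $G^2\epsilon^{-3}$, and we leave open whether constant variance suffices.

## References

[1] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. OPT, 2021.

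[2] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840v4.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[4] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[5] L. Luo, Y. Xiong, Y. Liu, X. Sun. Adaptive gradient methods with dynamic bound of learning rate. ICLR, 2019.

[6] S. Vaswani et al. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835.

[7] C. Traoré, E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. arXiv:2011.12341.

[8] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

[9] J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824.

[10] P. Vernimmen, F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

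[11] D. Dier. Non-autonomous maximal regularity for forms of bounded variation. J. Math. Anal. Appl., 2015.

[12] S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. Ann. Inst. H. Poincaré C, 2017.

[13] H. Bohman. Approximate Fourier analysis of distribution functions. Ark. Mat. 4, 99–157.

[14] N. Bousselmi, J. Hendrickx, F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. SIAM J. Optim., 2024.

[15] D. Alistarh et al. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

# Appendix

## A Proof of Lemmas 1 and 2

**Lemma 1.** Put $\tilde y_t=y_t+mp_{t-1}$ and $q_t=\langle y_t,A_ty_t\rangle$. We have $\|A_t\|\le\eta\kappa\le\theta\beta/2$ and

$$(m+1)p_t=mp_{t-1}-A_ty_t,\qquad\tilde y_{t+1}=\tilde y_t-A_ty_t+H^{1/2}r_t.$$

Young's inequality and convexity give, respectively,

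$$\|\tilde y_t-A_ty_t\|^2\le\|\tilde y_t\|^2-2q_t+m\|p_{t-1}\|^2+(m+1)\|A_ty_t\|^2,$$

$$(m+1)(\|p_t\|^2-\|p_{t-1}\|^2)\le\|A_ty_t\|^2-\|p_{t-1}\|^2.$$

Add $3m$ times the second inequality to the first. Since $(4m+1)\|A_ty_t\|^2\le2\theta q_t$, this proves (4).

Each of $\|H^{1/2}y_t\|$, $m\|p_{t-1}\|$ and $\|A_ty_t\|$ is at most $\sqrt{D_t/\eta}$. A nonzero $r_t$ therefore increases $\Phi_{t+1}$ by at most

$$6\sqrt{D_t/\eta}\,\|r_t\|+\|r_t\|^2\le D_t+10\|r_t\|^2/\eta.$$

Together with (4), this proves the forced bound.

If $r\equiv0$ and $A_{t+1}\preceq A_t$, then

$$q_{t+1}\le q_t+2\langle A_ty_t,p_t\rangle+\|A_t\|\|p_t\|^2\le q_t+m\|p_{t-1}\|^2-(m+2-\|A_t\|)\|p_t\|^2,$$

which gives (5). ∎

**Lemma 2.** For fixed $(S_t)$ the recursion is linear, so we may assume $x_0=0$. Let $Z=\sum_{j<t}\|\zeta_j\|^2$. By (3) and Jensen's inequality,

$$\sum_{j<t}\|r_j\|^2\le\eta^2\kappa^2Z,\qquad\|r_{t-1}\|^2\le\beta\eta^2\kappa^2Z.$$

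Lemma 1 and $m^2\beta\eta\le1$ now give $\|H^{1/2}x_t\|^2\le2\Phi_t+2m^2\|r_{t-1}\|^2\le22\kappa^2\eta Z$. ∎

## B Proof of Theorem 1

Since $\mathbb E\|\zeta_j\|^2\le((1-\beta)^{2j}+\beta)\sigma^2$, Lemma 2 reduces the theorem to proving $\Phi_t\le2\tau_t^{-b}$ for every noise-free run. We may assume $b\le1/2$. In this section $C$ denotes an absolute constant.

Suppose that, for some $T$, the maximum $M=\max_{t\le T}\tau_t^b\Phi_t$ exceeds $2$. Let $t_*$ attain it, and write $\tau_*=\tau_{t_*}$ and $\Phi_*=\Phi_{t_*}$. As $\Phi_*\le\Phi_0\le1$, we have $\tau_*>2^{1/b}\ge4$.

**A distance bound.** Fix $t\le t_*$ and split the indices $j<t$ into blocks

$$B_k=\{j:2^{-k}\tau_t\le\tau_j<2^{1-k}\tau_t\},\qquad k\ge1.$$

Then $\eta|B_k|\le3\cdot2^{-k}\tau_t$. The decrease of $\Phi$ over $B_k$ is at most

$$2^{kb}M\tau_t^{-b}-\Phi_*\le k2^{k/2}\big[(1+b)M\tau_t^{-b}-\Phi_*\big].$$

Also, $\|x_{j+1}-x_j\|^2\le\eta\kappa D_j\le\eta\kappa(\Phi_j-\Phi_{j+1})$. Apply Cauchy–Schwarz in each block and sum over $k$. Since $z_j$ is a convex combination of $x_0,\dots,x_j$, we get

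$$\max_{j\le t}\|z_j\|\le1+C\sqrt{\kappa\tau_t\big[(1+b)M\tau_t^{-b}-\Phi_*\big]}.\tag{6}$$

**Case 1.** Take $t=t_*$, so that the bracket in (6) equals $b\Phi_*$. The block $B_1$ has at least $\tau_*/(4\eta)$ indices, and $\sum_{B_1}D_j\le(2^b-1)\Phi_*\le b\Phi_*$. Hence some $j\in B_1$ has $D_j/\eta\le4b\Phi_*/\tau_*$. For this $j$,

$$\Phi_*\le\Phi_j\le2\langle z_j,Hz_j\rangle+5D_j/\eta\le2\|z_j\|\sqrt{D_j/\eta}+5D_j/\eta.$$

Insert (6), divide by $\Phi_*$ and use $\tau_*\Phi_*\ge1$. The result is $1\le C(\sqrt b+b\sqrt\kappa)$, which is false for small $c_0$.

**Case 2.** Here $o(1)$ refers to $\kappa\to\infty$, uniformly over runs. Let $W=\ell^{3/2}$. Then $bW=o(1)$, and $\tau_*\ge e^{2W}$ for large $\kappa$. Let $t_0$ and $t_1$ be the first indices at which $\tau_t$ reaches $\tau_*e^{-W}/\ell$ and $\tau_*e^{-W}$, respectively. By the definition of $M$,

$$\Phi_{t_0}-\Phi_*\le\big((\ell e^W)^b-1\big)\Phi_*=(1+o(1))bW\Phi_*.\tag{7}$$

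Interpolate $y_t$ and $z_t$ linearly in $\tau$ on $I=[\tau_{t_1},\tau_*]$.

*The path moves slowly.* By (4), summation by parts and (5),

$$\Phi_{t_0}-\Phi_*\ge2(1-\theta)\sum_{t=t_0}^{t_*-1}D_t\ge4(1-\theta)^2\sum_{t=t_0}^{t_*-1}(t-t_0+1)\|p_t\|^2.$$

For $t\ge t_1$ we have $\eta(t-t_0+1)\ge(1-o(1))\tau_{t+1}$. On $(\tau_t,\tau_{t+1})$ we have $\dot y=p_t/\eta$. Therefore

$$\int_I\tau\|\dot y\|^2\,d\tau\le\left(\tfrac14+o(1)\right)bW\Phi_*.\tag{8}$$

*The path is spectrally localized.* Since $D_t$ is non-increasing, (4) and (7) give $\tau_tD_t/\eta=o(\Phi_*)$ for $t_1\le t\le t_*$. Also, $\|p_t\|^2\le D_t$ by (5). Thus, uniformly on $I$,

$$\|y\|^2=(1+o(1))\Phi_*,\qquad\tau\langle y,Hy\rangle\le\Phi_*,\qquad\|z\|^2\le C\kappa\tau\Phi_*.$$

The last bound follows from (6), because $M\tau^{-b}=(1+o(1))\Phi_*$ and $M\tau^{1-b}\ge1$ on $I$.

Let $y^i$ be the components of $y$ in an eigenbasis of $H$, with eigenvalues $\lambda_i>0$; the components in $\ker H$ vanish. Put $\rho_i=\ln(\sqrt\kappa\lambda_i\tau)$. The last two bounds imply

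$$\sum_ie^{|\rho_i|}(y^i)^2\le C\sqrt\kappa\,\Phi_*.$$

So the components with $|\rho_i|>U:=\ell/2+\ell^{3/4}$ have total squared norm at most $Ce^{-\ell^{3/4}}\Phi_*$.

*A localized path cannot move so slowly.* Set $\omega=\pi/(\ell+4\ell^{3/4})$. Define $\phi(\rho)=-\omega\tan(\omega\rho)$ on $[-U,U]$, and extend it continuously by constants. Then

$$|\phi|\le\omega\cot(\omega\ell^{3/4})\le\ell^{-3/4}.$$

The function $-\phi'-\phi^2$ equals $\omega^2$ inside $[-U,U]$ and is at least $-1$ outside. For any Lipschitz function $f$, expanding $(f'-\phi f)^2\ge0$ gives

$$f'^2\ge(\phi f^2)'+(-\phi'-\phi^2)f^2.$$

Apply this to $y^i$ as a function of $\rho_i$, integrate, and sum over $i$. Since $I$ has logarithmic length $W-o(1)$,

$$\int_I\tau\|\dot y\|^2d\tau\ge\Big[(1-o(1))\omega^2W-3\ell^{-3/4}-CWe^{-\ell^{3/4}}\Big]\Phi_*=(1-o(1))\frac{\pi^2}{\ell^2}W\Phi_*.$$

With (8), this gives $b\ge(4\pi^2-o(1))/\ell^2$, a contradiction for $\kappa\ge\kappa_0(\varrho)$. ∎

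## C Proof of Lemma 3

**Reduction to a correlation function.** For $\Lambda\ge1$, put $\omega=\pi/\Lambda$. Let $K$ be the autocorrelation of $\sqrt{2/\Lambda}\cos(\omega\rho)\mathbf 1_{|\rho|\le\Lambda/2}$:

$$K(h)=\Big[(1-|h|/\Lambda)\cos(\omega h)+\tfrac1\pi\sin(\omega|h|)\Big]\mathbf 1_{|h|\le\Lambda}.$$

This function is even and positive definite. It is $C^2$ with Lipschitz second derivative, and

$$K(0)=1,\qquad K''(0)=-\omega^2,\qquad|K^{(i)}|\le C\omega^i\quad(0\le i\le3).$$

Define $\psi(h)=e^{-h/2}(aK(h)-K'(h))$, $\chi=\kappa/4$ and $U_hf=f(\cdot+h)$. We will find $\gamma\in\mathcal H$ and a multiplier $\Sigma$, with values in $\{1,\chi\}$ and jumps only at $0$, such that

$$\langle\gamma,U_h\Sigma\gamma\rangle=\psi(h)\qquad(h\in\mathbb R).\tag{9}$$

Given these, set $S(\tau)=2U_{\ln\tau}\Sigma U_{-\ln\tau}$ and $g(\tau)=\tau^{-1/2-a}U_{\ln\tau}\gamma$. Property (a) is immediate. Property (b) follows from

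$$\langle g(\tau),x(\tau')\rangle=2(\tau\tau')^{-a}K(\ln(\tau'/\tau)).$$

Indeed, both sides vanish as $\tau'\to0$, and by (9) both have $\tau'$-derivative $-2(\tau\tau')^{-1/2-a}\psi(\ln(\tau'/\tau))$.

**One switching component.** For $f\in W^{2,1}(0,\infty)$, write $\|f\|_*=\int_0^\infty(|f|+|f'|+|f''|)$. Integration by parts gives two Fourier bounds:

- the even extension of $f$ satisfies $(1+\nu^2)|\hat f(\nu)|\le4\|f\|_*$;
- if $f(0)=0$, its extension by zero satisfies $(1+\nu^2)|\hat f(\nu)|\le2\|f\|_*$.

Let $f\ne0$ satisfy $f(0)=0$, and extend it by zero. With $\alpha^2=2\sqrt\chi\|f\|_*$, define

$$\gamma_+(\rho)=\alpha e^{-\rho}\mathbf 1_{\rho>0},\qquad\gamma_-(\rho)=\alpha^{-1}(f'+f)(-\rho).$$

Then $\langle\gamma_-,U_h\gamma_+\rangle=f(h)$. Take the profile $\gamma_-+\gamma_+$ and the multiplier equal to $\chi$ on $\rho<0$ and to $1$ on $\rho>0$. Their contribution to (9) is

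$$P_f(h)+f(h)+\chi f(-h),$$

where $P_f$ is even and

$$\hat P_f=\chi|\hat\gamma_-|^2+|\hat\gamma_+|^2\le\frac{4\sqrt\chi\|f\|_*}{1+\nu^2}.$$

Reflecting the profile and the multiplier gives $P_f(h)+\chi f(h)+f(-h)$ instead. For $f=0$, use the zero profile and the multiplier $1$.

**Three components.** Suppose $f_1,f_2,P\in W^{2,1}(0,\infty)$ satisfy $f_1(0)=f_2(0)=0$ and, for $h\ge0$,

$$\psi(h)=P(h)+f_1(h)+\chi f_2(h),\qquad\psi(-h)=P(h)+\chi f_1(h)+f_2(h).\tag{10}$$

Suppose also that the even extension of $P$ satisfies

$$(1+\nu^2)\hat P(\nu)\ge4\sqrt\chi(\|f_1\|_*+\|f_2\|_*)\qquad(\nu\in\mathbb R).\tag{11}$$

Use the component built from $f_1$ and the reflected component built from $f_2$. In the third component, use the multiplier $1$ and the real profile with Fourier transform $(\hat P-\hat P_{f_1}-\hat P_{f_2})^{1/2}$. Then (9) holds.

All components of $\gamma$ and $\Sigma\gamma$ have Fourier transform $O((1+\nu^2)^{-1/2})$. By Plancherel's theorem, a shift by $h$ changes them by $O(\sqrt{|h|})$ in norm. This proves (c). If $f_2=0$, then $S(\tau)$ is non-increasing.

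It remains to satisfy (10) and (11). Below, $C$ is absolute and independent of the constant $C_1$, once $\kappa$ is large.

**General scaling.** Take $\Lambda=1$, $a=C_1/\sqrt\kappa$ and $P(h)=ae^{-h}$, and solve (10) for $f_1,f_2$. They vanish at $0$ because $\psi(0)=a$, and $\|f_i\|_*\le C/\chi$. Since $(1+\nu^2)\hat P=2a$, condition (11) holds for a large absolute $C_1$.

**Monotone scaling.** Take $\Lambda=\ell-6\ln\ell$, $a=2\omega^2+C_1\ell^{-3}$, and

$$f_2=0,\qquad f_1(h)=\frac{\psi(-h)-\psi(h)}{\chi-1},\qquad P=\psi-f_1.$$

Then (10) holds, and $\sqrt\chi\|f_1\|_*\le Ce^{\Lambda/2}/\sqrt\kappa=C\ell^{-3}$.

The function $aK(h)-K'(h)-a-\omega^2h$ and its derivative vanish at $0$, and its second derivative is bounded by $C\ell^{-3}$. Hence

$$P(h)=C_1\ell^{-3}e^{-h/2}+\omega^2(2+h)e^{-h/2}+R(h),\qquad\|R\|_*\le C\ell^{-3}.$$

The Fourier transform of $e^{-|h|/2}$ is $(1/4+\nu^2)^{-1}$, and that of $(2+|h|)e^{-|h|/2}$ is its square. So $(1+\nu^2)\hat P\ge(C_1-C)\ell^{-3}$, and (11) holds for a large absolute $C_1$. Finally, $a=(2\pi^2+o(1))/\ell^2$. ∎

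## D Proof of Theorem 2

Take the corresponding trajectory from Lemma 3, and choose $C_0$ and $\kappa_0$ so that $b>2a$. Constants may now depend on $\varrho,G,G_0,\beta'$, but not on $\beta,\eta,T$. Let $N$ be large, and put

$$\delta=N^{-3a},\qquad\lambda_0=(\ln N)^{-2}.$$

**Step 1: a realizable scaling.** The scaling values $\kappa/2$ and $2$ correspond to $\sqrt u=G_0$ and $\sqrt u=(G-G_0)/2$. Both lie strictly inside $[G_0/2,G]$. Using output magnitudes in that interval, we can move $u$ monotonically from either value to the other in $J=O(1)$ steps: use an extreme magnitude until the next step would pass the target, then hit the target exactly. While $u$ does not decrease, Adam and AMSGrad agree.

Define $t_0=0$ and $t_{k+1}=t_k+\lceil\max\{J,\delta\tau_{t_k}\}/\eta\rceil$, stopping at the first $t_n\ge2T$. Then $n=O(\delta^{-1}\ln N)$, $\tau_{t_{k+1}}\le C\tau_{t_k}$ and $\tau_{t_n}\le CN$. Set

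$$g_k=g(\tau_{t_k}),\qquad S^{(k)}=S(\tau_{t_k}),\qquad X_k=x(\tau_{t_k})+g_k/\lambda_0.$$

By (a), $\mathcal H$ is an orthogonal sum of $O(n)$ subspaces on which every $S^{(k)}$ is scalar. Project all $g_k$ and $X_k$ onto each subspace, and choose an orthonormal basis of each resulting span. This places these vectors in a space of dimension $O(n^2)=o(N^{3b})$, in which every $S^{(k)}$ is diagonal.

Choose output magnitudes so that $S_{t_k}=S^{(k)}$ and so that $S_t$ moves entrywise monotonically to $S^{(k+1)}$ during block $k$. In case 2 the whole sequence is monotone.

**Step 2: the quadratic.** Let $\mathbf G$ and $\mathbf X$ have columns $g_k$ and $X_k$. By (b), $Q=\mathbf G^\top\mathbf X$ is symmetric and $Q\succeq\mathbf G^\top\mathbf G/\lambda_0$. In particular, $\ker Q\subseteq\ker\mathbf G$. With $Q^+$ the pseudoinverse, $H=\mathbf GQ^+\mathbf G^\top$ therefore satisfies

$$0\preceq H\preceq\lambda_0I,\qquad HX_k=g_k,\qquad\|H^{1/2}X_n\|\ge cN^{-a}.\tag{12}$$

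**Step 3: a path with small forcing.** Let $z_t$ interpolate the values $z_{t_k}=X_k$ linearly, and define $w_t$ and $r_t$ by (2). Put

$$Y_t=S_tHz_t,\qquad\Xi(\tau)=\tau^{-1/2-a}\sqrt{\max\{1/\tau,\delta\}}.$$

By (c), both $g$ and $Sg$ vary by $O(\Xi(\tau_t))$ over the block $k$ containing $t$. Moreover,

$$\|(S_t-S^{(k)})g_k\|\le\|(S^{(k+1)}-S^{(k)})g_k\|\le\|S^{(k+1)}g_{k+1}-S^{(k)}g_k\|+\kappa\|g_{k+1}-g_k\|.$$

Each block has $\tau$-length at least one. Consequently,

$$Y_t=S^{(k)}g_k+O(\Xi(\tau_t)),\qquad\frac{z_{t+1}-z_t}\eta=-Y_t+O(\Xi(\tau_t)/\lambda_0).$$

The function $\Xi$ decreases and $\tau^2\Xi$ increases. Summing over blocks and using $\eta\le\beta$, we obtain for $j\le t$

$$\|Y_t-Y_j\|\le C(1+\tau_t-\tau_j)\Xi(\tau_j)\le C(1+\beta(t-j))^3\,\Xi(\tau_t).$$

Now $w_t=-\eta\sum_{j\le t}\beta(1-\beta)^{t-j}Y_j$. The missing weight is $(1-\beta)^{t+1}\le e^{1-\tau_t}$, and $\sum_{i\ge0}\beta(1-\beta)^i(1+\beta i)^3\le C$. Thus $w_t=-\eta Y_t+O(\eta\Xi(\tau_t))$, and so $\|r_t\|\le C\eta\Xi(\tau_t)/\lambda_0$. It follows that

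$$\|X_0\|+\sum_{\tau_t\le1/\delta}\|r_t\|\le\frac C{\lambda_0},\qquad\sum_{\tau_t>1/\delta}\frac{\|r_t\|^2}\eta\le\frac{C\delta}{\lambda_0^2}=o(N^{-2a}).\tag{13}$$

**Step 4: a slow noise-free run.** By linearity, $z$ is the sum of three parts:

- the unforced solution started at time $0$ from $X_0$;
- the unforced solutions started at time $t+1$ from $r_t$, for $\tau_t\le1/\delta$;
- the response to the remaining forcing.

By Lemma 1 and (13), the last part contributes $o(N^{-a})$ to $H^{1/2}z_{t_n}$. All the unforced solutions start by time $1/(\delta\eta)\le T$. By (12), (13) and the triangle inequality, one of them, rescaled to have initial norm $1/2$, satisfies $\|y_{t_n}\|\ge c\lambda_0N^{-a}$.

Relabel its starting time as $0$, shift the scaling sequence accordingly, and call the corresponding run $x_t^\circ$. It lasts at least $T$ steps, so (4) gives $\Phi_t\ge c\lambda_0^2N^{-2a}$ for $t\le T$. Since $\Phi_t\le2F(x_t^\circ)+3D_t/\eta$ and $\sum_tD_t\le1$,

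$$\frac1T\sum_{t<T}F(x_t^\circ)\ge c\lambda_0^2N^{-2a}-\frac2N\ge2N^{-b}.\tag{14}$$

This proves the statement for prescribed scalings.

**Step 5: the oracle.** Let $\mu_{t,i}\in[G_0/2,G]$ be the magnitudes that realize the shifted scaling. At $t=0$, take the square root of the required second moment.

If $\|Hx\|_\infty\le G_0/2$, the oracle at step $t$ returns $\pm\mu_{t,i}$ in coordinate $i$, independently over $i$ and with mean $(Hx)_i$. Otherwise it returns $Hx$. It is unbiased, with variance at most $dG^2$.

To make the oracle depend on the query point alone, append a *clock* coordinate with curvature $1/(4\kappa N)$, initial value $1/2$ and exact gradients. Up to time $T$ it is deterministic, strictly decreasing and at least $3/8$. It therefore determines $t$. It only increases $F$, and we ignore it below.

Let $\tilde x_t$ use this oracle and the prescribed $S_t$ at all times. The actual method agrees with $\tilde x_t$, and its cap is inactive, on the event

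$$\mathcal A=\{\|H\tilde x_t\|_\infty\le G_0/2\text{ for all }t<T\}.$$

The map $(\xi_j)\mapsto H^{1/2}(\tilde x_t-x_t^\circ)$ is deterministic and linear. Its norm is $O(1)$ by Lemma 2, since $\sum\|\zeta_j\|^2\le\beta^{-1}\sum\|\xi_j\|^2$ and $\eta\le\beta$. The noise coordinates, in lexicographic order, are martingale differences bounded by $2G$. By the Azuma–Hoeffding inequality, for every fixed vector $q$, the variable $\langle q,H^{1/2}(\tilde x_t-x_t^\circ)\rangle$ is centered and sub-Gaussian with parameter $C\|q\|$.

Take $q=H^{1/2}e_i$, so that $\|q\|^2\le\lambda_0$. Since $\|Hx_t^\circ\|\le\lambda_0$ by (4),

$$\mathbb P\big(|(H\tilde x_t)_i|>G_0/4\big)\le2e^{-c\ln^2N}.$$

Until $\mathcal A$ first fails, $H\tilde x_t$ moves by at most $\eta\kappa G\sqrt d$ per step. A union bound over the coordinates and $O(N\sqrt d)$ equally spaced times therefore gives $\mathbb P(\mathcal A^c)\le N^{-2}$.

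Finally, let $q$ be a unit vector parallel to $H^{1/2}x_t^\circ$, and set $Z=\langle q,H^{1/2}\tilde x_t\rangle$. Then $(\mathbb EZ)^2=2F(x_t^\circ)$ and $\mathbb EZ^4\le C$. Hence

$$2\,\mathbb EF(x_t)\ge\mathbb E[Z^2\mathbf 1_{\mathcal A}]\ge2F(x_t^\circ)-C/N.$$

Averaging over $t$ and using (14) completes the proof. ∎

## E Proof of Corollary 1

**Lower bounds.** Take $b$ from Theorem 2. If $N_0\le\eta T<\epsilon^{-1/b}$, that theorem gives an instance with $\sigma^2\le G^2\epsilon^{-3}$ and error greater than $\epsilon$. If $\eta T<N_0$, a clock coordinate with curvature $1/(4\kappa N_0)$ has error bounded below independently of $\epsilon$. Since $\eta\le1$, we get $T(\epsilon)\ge\epsilon^{-1/b}$ for small $\epsilon$. The same argument applies to exact gradients with prescribed scalings.

**Upper bounds.** Take $b$ from Theorem 1. For $N=\eta T\ge1$, the average error is at most

$$6N^{-b}+22\kappa^2\sigma^2(\eta/\beta+\beta N).$$

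Choose $N=(12/\epsilon)^{1/b}$ and $\eta/\beta=\beta N=\epsilon/(100\kappa^2\sigma^2)$, with $\sigma^2=G^2\epsilon^{-3}$, and round $T$ up. For small $\epsilon$, Assumption 2 holds, the error is at most $\epsilon$, and $T=O(\epsilon^{-8-2/b})$. With exact gradients, take $\beta=1$ and $\eta=\kappa^{-3/2}/2$ instead, which gives $T=O(\epsilon^{-1/b})$. Since $\varrho$ is arbitrary, the stated exponents follow. ∎
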